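# INERTIAL FORWARD-BACKWARD ALGORITHM WITH UNCOUPLED PARAMETERS FOR QUASI-MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. An inertial forward-backward algorithm with inertia $\theta_n$, step size $\gamma_n$ and reflection weight $\alpha_n$ is studied for a solvable variational inequality in a real Hilbert space. The operator is $L$-Lipschitz and quasi-monotone on the whole space, its norm is weakly lower semicontinuous, and its feasible zeros, if any, are Minty solutions. Weak convergence is proved under a criterion which requires neither $\alpha_n=\gamma_{n-1}$ nor monotonicity of $\{\theta_n\}$. For constant parameters $\theta\ge0$ and $\gamma,\alpha>0$, the criterion covers a neighbourhood of the region
$$L[\alpha^2+\gamma(\gamma-\alpha)_+]\le(1-\theta)\alpha-\tfrac12(1+\theta)\gamma,$$
which admits every inertia $\theta<1$. Outside this region, the existence of a Minty solution alone does not prevent cycling. Thus quasi-monotonicity strictly enlarges the range of admissible parameters. In particular, under the above hypotheses the forward-reflected-backward method converges for all constant steps up to $(\frac12+\varepsilon_0)/L$, where $\varepsilon_0>0$ is a small absolute constant that is not computed.

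2020 *Mathematics Subject Classification.* 47H05, 47J20, 47J25, 65K15.

*Key words and phrases.* Quasi-monotone mappings, Variational inequality problem, Inertial method, Step size, Weak convergence.

## 1. INTRODUCTION

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $A:H\to H$ is Lipschitz continuous with constant $L>0$. We consider the *Variational Inequality Problem* (VIP)
$$\text{find } x^*\in C \text{ such that } \langle Ax^*,y-x^*\rangle\ge0\quad\forall y\in C, \tag{1.1}$$
together with its Minty form
$$\text{find } x^*\in C \text{ such that } \langle Ay,y-x^*\rangle\ge0\quad\forall y\in C. \tag{1.2}$$
Their solution sets are written $S$ and $S_M$. Continuity of $A$ gives $S_M\subseteq S$.

The classical methods of Korpelevich [7] and Tseng [18] evaluate $A$ twice per iteration. One evaluation and one projection suffice for the scheme
$$x_{n+1}=P_C\big(x_n+\theta_n(x_n-x_{n-1})-\gamma_nAx_n-\alpha_n(Ax_n-Ax_{n-1})\big). \tag{1.3}$$
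With $\theta_n=0$ and $\alpha_n=\gamma_{n-1}$, this is the forward-reflected-backward method of Malitsky and Tam [12]. For monotone inclusions they proved weak convergence with steps below $1/(2L)$ and, with constant inertia and step, under the condition
$$3\theta+2L\gamma<1. \tag{1.4}$$
Shehu [17] showed that $1/(2L)$ is the exact bound for monotone inclusions. Kotsalis *et al.* [8] analysed the method when only a Minty solution is assumed. Reflection weights different from the step size were used by Mokhtari *et al.* [13] and Böhm [3] for unconstrained problems, and by Ou *et al.* [16] for monotone variational inequalities.

For quasi-monotone operators, Liu and Yang [10] proved weak convergence of Tseng's method, and Wang *et al.* [19] relaxed their condition on the zeros of $A$. Izuchukwu *et al.* [6] treated (1.3) with constant inertia, self-adaptive steps and $\alpha_n=\gamma_{n-1}$. A variant with momentum is due to Kumar *et al.* [9].

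Ofoedu *et al.* [14] asked for more general step sizes and for a method free of the relation $\alpha_n=\gamma_{n-1}$. Their algorithm nevertheless keeps this relation. Their main theorem [14, Theorem 4.3] asserts weak convergence when $S\neq\emptyset$, $A$ is quasi-monotone and has no zero in $C$, $\|A(\cdot)\|$ is weakly lower semicontinuous, and, for some $\delta\in(0,1)$ and all large $n$,
$$\theta_{n-1}\le\theta_n<\frac\delta4,\qquad \gamma_n<\frac{1-\delta}{L},\qquad \liminf_{n\to\infty}\gamma_n>0. \tag{1.5}$$
This range is too large, as Example 5.1 shows. The left side of inequality (4.8) in [14] contains an extra term $\|x_{n+1}-x_n\|^2$, and without it the argument leads back to (1.4). The following questions therefore remain.

**Question 1.** Can the bound (1.4) be exceeded at all for quasi-monotone operators?

**Question 2.** Can $\alpha_n$ be chosen independently of the step sizes?

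**Question 3.** Can the inertia be non-monotone or close to $1$, and can the step sizes tend to zero?

We answer all three questions affirmatively. Theorem 4.5 gives one criterion for the three parameter sequences, Theorem 4.6 treats vanishing steps, and Corollaries 4.7–4.9 give explicit ranges. For constant parameters, the relevant region is
$$L\big[\alpha^2+\gamma(\gamma-\alpha)_+\big]\le(1-\theta)\alpha-\frac{1+\theta}{2}\,\gamma, \tag{1.6}$$
where $b_+=\max\{b,0\}$. When $\alpha=\gamma$, it reads $3\theta+2L\gamma\le1$.

In the usual proofs, quasi-monotonicity only identifies weak cluster points, and the parameter range comes from the Minty inequality and Lipschitz continuity. Example 5.2 shows that no such proof can leave the region (1.6). We cross its boundary by showing that a quasi-monotone operator cannot keep the Lipschitz estimate nearly tight over many consecutive iterations (Lemma 4.3). The margin gained in this way is very small, but it is independent of $H$, $C$, $A$ and the starting points. To our knowledge, convergence of the forward-reflected-backward method with constant steps above $1/(2L)$ has not been proved before for this class of operators.

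## 2. PRELIMINARIES

Weak convergence is denoted by $\rightharpoonup$. The operator $A$ is *quasi-monotone* if, for all $x,y\in H$,
$$\langle Ax,y-x\rangle>0\ \Rightarrow\ \langle Ay,y-x\rangle\ge0.$$
Monotone and pseudo-monotone operators have this property. The metric projection $P_C$ is nonexpansive, and for $q\in C$,
$$q=P_Cx\iff\langle x-q,y-q\rangle\le0\quad\forall y\in C. \tag{2.1}$$
The residual
$$\operatorname{res}(x)=\|x-P_C(x-L^{-1}Ax)\|$$
is $3$-Lipschitz and vanishes exactly on $S$.

**Lemma 2.1** (Opial [15])**.** Let $F\subseteq H$ be nonempty. Suppose that $\lim_n\|x_n-u\|$ exists for every $u\in F$ and that every weak cluster point of $\{x_n\}$ lies in $F$. Then $\{x_n\}$ converges weakly to a point of $F$.

The next lemma is the cluster point argument of [10], also used in [14].

**Lemma 2.2.** Let $A$ be quasi-monotone, and let $\|A(\cdot)\|$ be sequentially weakly lower semicontinuous on $C$. If $\{u_n\}\subset C$ is bounded and $\operatorname{res}(u_n)\to0$, then
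$$\liminf_{n\to\infty}\langle Au_n,y-u_n\rangle\ge0\quad\forall y\in C, \tag{2.2}$$
and every weak cluster point of $\{u_n\}$ belongs to $S_M$ or is a zero of $A$.

*Proof.* Put $q_n=P_C(u_n-L^{-1}Au_n)$. By (2.1), $\langle Au_n+L(q_n-u_n),y-q_n\rangle\ge0$. Since $q_n-u_n\to0$, (2.2) follows.

Pass to a subsequence with $u_n\rightharpoonup w$, and suppose $Aw\ne0$. Then $\liminf\|Au_n\|>0$. Fix $y\in C$ and choose positive numbers $\xi_n\to0$ with $\langle Au_n,y-u_n\rangle+\xi_n>0$. For large $n$, the points $y_n=y+\xi_nAu_n/\|Au_n\|^2$ satisfy $\langle Au_n,y_n-u_n\rangle>0$, and $y_n\to y$. Hence $\langle Ay_n,y_n-u_n\rangle\ge0$, and in the limit $\langle Ay,y-w\rangle\ge0$. □

We also need a finite-difference form of the classical first-order condition for quasi-monotonicity (see [4]).

**Lemma 2.3.** If $A$ is quasi-monotone, then for all $x,y\in H$,
$$\|Ax\|\,\langle Ay-Ax,y-x\rangle\ge-2L\|y-x\|\,|\langle Ax,y-x\rangle|.$$

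*Proof.* We may assume $Ax\neq0$. Put $\nu=Ax/\|Ax\|$, $\tau=\langle\nu,y-x\rangle$ and $y'=y-\tau\nu$. Then $\langle Ax,y'-x\rangle=0$ and $\|y'-x\|\le\|y-x\|$. Apply quasi-monotonicity to $x$ and $y'+\xi\nu$, and let $\xi\downarrow0$. This gives $\langle Ay'-Ax,y'-x\rangle\ge0$. Therefore
$$\langle Ay-Ax,y-x\rangle\ge\langle Ay-Ay',y'-x\rangle+\tau\langle Ay-Ax,\nu\rangle\ge-2L|\tau|\,\|y-x\|.\qquad\square$$

## 3. METHOD AND DERIVED ALGORITHM

Replacing the delayed step size in the dynamical system of [14] by a free function $\alpha$ gives
$$\dot x(t)+x(t)=P_C\big(x(t)+\theta(t)\dot x(t)-\gamma(t)y(t)-\alpha(t)\dot y(t)\big),\qquad y(t)=Ax(t). \tag{3.1}$$
A forward difference on the left and backward differences on the right produce (1.3). The system serves only as motivation.

**Algorithm 1.**

1. Choose $x_0,x_1\in C$ and sequences $\theta_n\ge0$, $\gamma_n>0$, $\alpha_n>0$ with $\limsup\theta_n<1$.
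2. For $n=1,2,\dots$, compute
$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ x_{n+1}=P_C\big(w_n-\gamma_nAx_n-\alpha_n(Ax_n-Ax_{n-1})\big).\end{cases}$$

The assumptions on the problem are:

- (a) $S\neq\emptyset$;
- (b) $A:H\to H$ is $L$-Lipschitz continuous;
- (c) $\|A(\cdot)\|$ is sequentially weakly lower semicontinuous on $C$;
- (d) $A$ is quasi-monotone on $H$;
- (e) every zero of $A$ in $C$ belongs to $S_M$.

Assumption (e) holds if $A$ has no zero in $C$, as in [14], and also if $A$ is pseudo-monotone. In [14], (b) is stated on $C$, but the proof of Lemma 4.2 there uses both (b) and (d) at points that may lie outside $C$. Lemma 2.2, applied to constant sequences, shows that (a)–(e) imply $S=S_M\ne\emptyset$.

To handle non-monotone inertia we use the weights of Attouch and Cabot [2]:
$$t_n=1+\theta_{n+1}+\theta_{n+1}\theta_{n+2}+\cdots,\qquad\text{so that}\qquad t_n=1+\theta_{n+1}t_{n+1}. \tag{3.2}$$
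The mismatch between a step and the reflection that follows it is $\mu_n=t_{n+1}\alpha_{n+1}-t_n\gamma_n$. Put
$$\kappa_n=\theta_n+L\alpha_n,\qquad r_n=\frac{(\mu_n)_+}{\gamma_n},\qquad s_n=\frac{(-\mu_n)_+}{\gamma_{n-1}},$$
$$c_n=(t_n+r_n)\kappa_n+s_n(1+L\gamma_{n-1}),$$
$$\Lambda_n=1+2r_n-c_n-c_{n+1}+s_n\kappa_{n-1}+s_{n+2}\kappa_{n+1}. \tag{3.3}$$
These numbers depend only on the parameters and on $L$. The main hypothesis will be a lower bound for $\Lambda_n$. It comes with two side conditions, in which $\eta\in(0,1)$ is fixed:

- (C1) $L\gamma_n\ge\eta$, $\ L\alpha_n\ge\eta$ and $\ \kappa_n+\frac12L\gamma_n\le1-\eta$;
- (C2) $\mu_n\le t_n\alpha_n$ and $\ s_n\le(1-\kappa_{n-1})(t_{n-1}-\eta)$.

## 4. MAIN RESULTS

### 4.1. Weak convergence result

Replacing $(A,\gamma_n,\alpha_n)$ by $(A/L,L\gamma_n,L\alpha_n)$ changes neither the iterates nor the conditions. We therefore take $L=1$ in the lemmas and proofs of this section. Since $t_n$ depends only on later parameters, we may also discard finitely many iterations. Conditions assumed for large $n$ may thus be assumed from the start.

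Write
$$d_n=x_n-x_{n-1},\qquad D_n=\|d_n\|,\qquad e_n=Ax_n-Ax_{n-1},\qquad v_n=\theta_nd_n-\alpha_ne_n,$$
and $p_n=\langle Ax_n,d_{n+1}\rangle$. Then $\|e_n\|\le D_n$ and $\|v_n\|\le\kappa_nD_n$. By (2.1),
$$\langle d_{n+1}-v_n+\gamma_nAx_n,\;y-x_{n+1}\rangle\ge0\quad\forall y\in C. \tag{4.1}$$
Dividing by $\gamma_n$ shows that $x_{n+1}=P_C\big(x_{n+1}-Ax_n-(d_{n+1}-v_n)/\gamma_n\big)$. Hence, when $\kappa_n\le1$,
$$\operatorname{res}(x_{n+1})\le D_{n+1}+\frac{D_n+D_{n+1}}{\gamma_n}. \tag{4.2}$$

Lemmas 4.1, 4.2 and 4.4 use only the conditions
$$\sup_n\kappa_n<1,\qquad\sup_n\gamma_n<\infty,\qquad\gamma_n^{1/n}\to1,\qquad\mu_n\le t_n\alpha_n, \tag{4.3}$$
which follow from (C1) and (C2). Define
$$\begin{aligned}
\Gamma_n&=\tfrac12(D_n^2+D_{n+1}^2)+\langle e_n,d_{n+1}\rangle,\\
\Delta_n&=\tfrac{\kappa_n}2(D_n^2+D_{n+1}^2)-\langle v_n,d_{n+1}\rangle,\\
B_n&=\tfrac{1+\gamma_{n-1}}2(D_n^2+D_{n+1}^2)-\tfrac{\kappa_{n-1}}2(D_{n-1}^2+D_{n+1}^2)+\frac{\Delta_{n-1}}{1-\kappa_{n-1}},\\
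T_n&=\tfrac12D_{n+1}^2-t_n\langle v_n,d_{n+1}\rangle+r_n\langle d_{n+1}-v_n,d_{n+1}\rangle-s_nB_n.
\end{aligned}$$
The quantity $\Gamma_n$ is the slack in the usual Lipschitz estimate. From $\|e_n\|\le D_n$ we obtain
$$2\Gamma_n\ge\max\big\{\|e_n+d_{n+1}\|^2,\,(D_{n+1}-D_n)^2\big\},\qquad \Delta_n=\tfrac{\theta_n}2\|d_{n+1}-d_n\|^2+\alpha_n\Gamma_n. \tag{4.4}$$
Expanding the square gives
$$\|d_n-v_{n-1}\|^2\le(1-\kappa_{n-1})(D_n^2-\kappa_{n-1}D_{n-1}^2)+2\Delta_{n-1}.$$
Young's inequality with weight $1-\kappa_{n-1}$ then yields
$$B_n\ge\big(\|d_n-v_{n-1}\|+\gamma_{n-1}D_n\big)D_{n+1}\ge0. \tag{4.5}$$
Both (4.4) and (4.5) hold for any two sequences of vectors with $\|e_n\|\le\|d_n\|$.

**Lemma 4.1.** Assume (b) and (4.3), and let $u\in S_M$. Put $h_n=\langle Ax_n,x_n-u\rangle\ge0$ and
$$E_n=\tfrac12\|x_n-u\|^2+t_n\langle v_n,x_n-u\rangle+t_n\alpha_nh_n.$$
Then $E_{n+1}+T_n\le E_n$ for $n\ge2$.

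*Proof.* Take $y=u$ in (4.1) and multiply by $t_n$:
$$t_n\langle d_{n+1},x_{n+1}-u\rangle-t_n\langle v_n,x_n-u\rangle-t_n\langle v_n,d_{n+1}\rangle+t_n\gamma_n(h_n+p_n)\le0.$$
By (3.2), $t_nd_{n+1}=d_{n+1}+t_{n+1}v_{n+1}+t_{n+1}\alpha_{n+1}e_{n+1}$. Moreover,
$$2\langle d_{n+1},x_{n+1}-u\rangle=\|x_{n+1}-u\|^2-\|x_n-u\|^2+D_{n+1}^2,$$
$$\langle e_{n+1},x_{n+1}-u\rangle=h_{n+1}-h_n-p_n.$$
Substitution gives
$$E_{n+1}-E_n+(t_n\alpha_n-\mu_n)h_n+\tfrac12D_{n+1}^2-t_n\langle v_n,d_{n+1}\rangle-\mu_np_n\le0. \tag{4.6}$$
The term containing $h_n$ is nonnegative.

To control $p_n$, we test the projection inequality at neighbouring iterates, a device used in [11]. The choice $y=x_n$ in (4.1) gives
$$-\gamma_np_n\ge\langle d_{n+1}-v_n,d_{n+1}\rangle. \tag{4.7}$$
Inequality (4.1) at index $n-1$ with $y=x_{n+1}$, together with (4.5), gives
$$-\gamma_{n-1}p_n\le\langle d_n-v_{n-1}-\gamma_{n-1}e_n,d_{n+1}\rangle\le B_n.$$
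Since $\mu_n=r_n\gamma_n-s_n\gamma_{n-1}$, it follows that $-\mu_np_n\ge r_n\langle d_{n+1}-v_n,d_{n+1}\rangle-s_nB_n$. Insert this in (4.6). □

The energy $E_n$ may be negative. We deal with this by stopping the algorithm at an index $N\ge2$ and letting the remaining momentum run out. Define
$$(\tilde d_n,\tilde e_n)=\begin{cases}(d_n,e_n),&n\le N+1,\\(\tilde v_{n-1},0),&n\ge N+2,\end{cases}\qquad\tilde v_n=\theta_n\tilde d_n-\alpha_n\tilde e_n.$$
Quantities formed from these sequences carry a tilde.

**Lemma 4.2.** Under the hypotheses of Lemma 4.1, there is a constant $K_0$ such that, for every $N\ge2$,
$$\tfrac12\|x_{N+1}+t_{N+1}v_{N+1}-u\|^2+\tfrac12\sum_{n\ge2}\Lambda_n\tilde D_{n+1}^2+\sum_{n\ge2}\Big(t_n+r_n-\frac{s_{n+1}}{1-\kappa_n}\Big)\tilde\Delta_n\le K_0. \tag{4.8}$$

*Proof.* The sequence $\tilde D_n$ eventually decays geometrically, while by (4.3) all coefficients grow subexponentially. So every series below converges absolutely.

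For $n\ge N+1$ we have $\tilde d_{n+1}=\tilde v_n$ and $t_{n+1}\tilde v_{n+1}=(t_n-1)\tilde v_n$. Since $\tilde B_n\ge0$,
$$\tilde T_n\le(\tfrac12-t_n)\|\tilde v_n\|^2=\tfrac12\|t_{n+1}\tilde v_{n+1}\|^2-\tfrac12\|t_n\tilde v_n\|^2.$$
Thus $\sum_{n>N}\tilde T_n\le-\frac12\|t_{N+1}v_{N+1}\|^2$. On the other hand,
$$E_{N+1}\ge\tfrac12\|x_{N+1}+t_{N+1}v_{N+1}-u\|^2-\tfrac12\|t_{N+1}v_{N+1}\|^2.$$
As $\tilde T_n=T_n$ for $n\le N$, summing the inequality of Lemma 4.1 gives
$$\tfrac12\|x_{N+1}+t_{N+1}v_{N+1}-u\|^2+\sum_{n\ge2}\tilde T_n\le E_2.$$
By the definitions,
$$\begin{aligned}2\tilde T_n={}&(1+2r_n)\tilde D_{n+1}^2-c_n(\tilde D_n^2+\tilde D_{n+1}^2)+s_n\kappa_{n-1}(\tilde D_{n-1}^2+\tilde D_{n+1}^2)\\&+2(t_n+r_n)\tilde\Delta_n-\frac{2s_n}{1-\kappa_{n-1}}\tilde\Delta_{n-1}.\end{aligned}$$
Collecting coefficients yields (4.8). The leftover terms involve only $D_1$, $D_2$ and $\Delta_1$, and so do not depend on $N$. □

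The next lemma is where quasi-monotonicity affects the parameter range.

**Lemma 4.3.** Assume (b), (d) and (C1). There exist $W\in\mathbb N$ and $\delta>0$, depending only on $\eta$, such that
$$\sum_{k=n}^{n+W}\Gamma_k\ge\delta^2D_n^2\qquad\text{for all }n\ge1.$$

*Proof.* Put
$$K=100/\eta,\qquad W_1=\lceil2K^2/\eta\rceil,\qquad J=\lceil24/\eta^2\rceil,\qquad W=W_1+J+1.$$
Suppose that the inequality fails for some $n$ and some $\delta\in(0,1)$. Then $D_n>0$. Replacing $C$ by $C/D_n$ and $A$ by $x\mapsto A(D_nx)/D_n$, we may assume $D_n=1$.

Below, the constants in $O(\delta)$ depend only on $\eta$. We reach a contradiction when $\delta$ is small enough in terms of $\eta$.

By (4.4), for $n\le k\le n+W$,
$$D_k=1+O(\delta),\qquad D_{k+1}=1+O(\delta),\qquad e_k=-d_{k+1}+O(\delta). \tag{4.9}$$
Condition (C1) gives $\eta\le\gamma_k\le2$ and $(1-\kappa_k)/\gamma_k\ge(1+\eta)/2$. So (4.7) implies
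$$p_k\le-\frac{1+\eta}2+O(\delta). \tag{4.10}$$

**Step 1: The operator becomes large.** Suppose that $\|Ax_k\|<K$ for all $n\le k\le n+W_1$. Then, for $n<k\le n+W_1$,
$$\|Ax_k\|^2-\|Ax_{k-1}\|^2=2\langle Ax_k,e_k\rangle-\|e_k\|^2=-2p_k-1+O(\delta)\ge\frac\eta2.$$
Summation gives $\|Ax_{n+W_1}\|\ge K$, a contradiction. Hence there is $m\in[n,n+W_1]$ with $\|Ax_m\|\ge K$.

**Step 2: A long chord is nearly orthogonal to $Ax_m$.** For $0\le j\le J$, put $Y_j=x_{m+1+j}-x_{m+1}$. By (4.9), $Ax_{m+i}-Ax_m=-Y_i+O(\delta)$. Therefore, for $1\le i\le J$,
$$\langle Ax_m,d_{m+i+1}\rangle=p_{m+i}+\langle Y_i,Y_i-Y_{i-1}\rangle+O(\delta).$$
Only differences of values of $A$ have been approximated here, so the error does not depend on $\|Ax_m\|$. Also,
$$\sum_{i=1}^j\langle Y_i,Y_i-Y_{i-1}\rangle=\tfrac12\|Y_j\|^2+\tfrac j2+O(\delta).$$
Together with (4.10), this gives the upper bound in
$$-\frac2\eta\|Y_j\|\le\langle Ax_m,Y_j\rangle\le\frac12\|Y_j\|^2-\frac{\eta j}2+O(\delta). \tag{4.11}$$
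The lower bound follows from (4.1) at index $m$ with $y=x_{m+1+j}$, because $\|d_{m+1}-v_m\|\le2-\eta+O(\delta)\le2$.

Since $\eta J/2\ge6/\eta+6$, (4.11) is impossible for $j=J$ if $\|Y_J\|<3$. Let $j\le J$ be the first index with $\|Y_j\|\ge3$, and write $Y=Y_j$. Then $3\le\|Y\|\le5$, and (4.11) gives $|\langle Ax_m,Y\rangle|\le13/\eta$.

**Step 3: This chord violates quasi-monotonicity.** Put $x=x_{m+1}$ and $y=x+Y$. Since $\|e_{m+1}\|\le2$,
$$\|Ax\|\ge98/\eta,\qquad|\langle Ax,Y\rangle|\le23/\eta.$$
By (4.9), $Ay-Ax=-Y+e_{m+j+1}-e_{m+1}+O(\delta)$. Hence
$$\langle Ay-Ax,Y\rangle\le-\|Y\|\big(\|Y\|-2-O(\delta)\big)\le-\tfrac12\|Y\|.$$
Lemma 2.3 now gives $\|Ax\|\le4|\langle Ax,Y\rangle|\le92/\eta$, a contradiction. □

**Lemma 4.4.** Assume (a)–(e) and (4.3). Suppose that $\{x_n\}$ is bounded, $D_n\to0$, $\operatorname{res}(x_n)\to0$ and $\sum|T_n|<\infty$. Then $\{x_n\}$ converges weakly to a point of $S=S_M$.

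*Proof.* Fix $u\in S_M$. The sequence $E_n$ is bounded and satisfies $E_{n+1}\le E_n+|T_n|$, so it converges. We have $h_n\ge0$, and (2.2) with $y=u$ gives $h_n\to0$. Also $v_n\to0$. Hence $\lim\|x_n-u\|$ exists. By Lemma 2.2 and (e), all weak cluster points lie in $S_M$. Lemma 2.1 completes the proof. □

**Theorem 4.5.** *For every $\eta\in(0,1)$ there is $\varepsilon(\eta)>0$, depending only on $\eta$, with the following property. Let (a)–(e) hold, and suppose that for all large $n$ the parameters satisfy (C1), (C2) and*
$$\Lambda_n\ge-\varepsilon(\eta).$$
*Then the sequence generated by Algorithm 1 converges weakly to a point of $S=S_M$, and $\sum\operatorname{res}(x_n)^2<\infty$. In particular, (C1), (C2) and $\liminf\Lambda_n\ge0$ suffice.*

*Proof.* Take $W$ and $\delta$ from Lemma 4.3, and put
$$M=(W+2)\max\{\delta^{-2},\,2(W+2)\},\qquad\varepsilon=\varepsilon(\eta)=\eta^2/M.$$
Fix $u\in S_M$ and $N\ge2$. We claim that, for every $n\ge2$,
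$$\tilde D_n^2\le\frac M{W+2}\sum_{k=n}^{n+W+1}\tilde\Gamma_k. \tag{4.12}$$
If $n+W\le N$, this follows from Lemma 4.3, since $\tilde\Gamma_k=\Gamma_k$ for $k\le N$. Otherwise $l=n+W+1\ge N+2$, so $\tilde e_l=0$ and $\tilde D_l\le(2\tilde\Gamma_l)^{1/2}$. By (4.4), $\tilde D_n\le\sum_{k=n}^{l}(2\tilde\Gamma_k)^{1/2}$, and the Cauchy–Schwarz inequality gives (4.12).

Summing (4.12), we get $\sum_{n\ge2}\tilde D_n^2\le M\sum_{n\ge2}\tilde\Gamma_n$. By (C2), the coefficient of $\tilde\Delta_n$ in (4.8) is at least $\eta$. By (4.4) and (C1), $\tilde\Delta_n\ge\eta\tilde\Gamma_n$. So the last series in (4.8) is at least $\varepsilon\sum_{n\ge2}\tilde D_n^2$. Since $\Lambda_n\ge-\varepsilon$, we obtain
$$\tfrac12\|x_{N+1}+t_{N+1}v_{N+1}-u\|^2+\frac\varepsilon2\sum_{n=2}^{N+1}D_n^2\le K_0.$$
As $N$ is arbitrary, $\sum D_n^2<\infty$ and $\{x_n\}$ is bounded. The coefficients in $T_n$ are bounded, so $\sum|T_n|<\infty$. By (4.2), $\sum\operatorname{res}(x_n)^2<\infty$. Now apply Lemma 4.4. □

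A fixed reflection weight also allows the steps to vanish. A similar separation of scales was used for stochastic extragradient methods in [5].

**Theorem 4.6.** *Let (a)–(e) hold. Let $\theta_n\equiv\theta\ge0$ and $\alpha_n\equiv\alpha>0$ with $\theta+L\alpha<1$. Suppose that*
$$\gamma_n\to0,\qquad\gamma_{n+1}/\gamma_n\to1,\qquad\sum\gamma_n=\infty.$$
*Then $\{x_n\}$ converges weakly to a point of $S$.*

*Proof.* Put $t=1/(1-\theta)$ and $\kappa=\theta+\alpha$. Condition (4.3) holds. We may assume $\gamma_n\le\alpha$ for all $n$, so that $s_n=0$ and $t+r_n=t\alpha/\gamma_n$. Then
$$\gamma_n\Lambda_n=(1-2t)\gamma_n+t\alpha\Big(2-\kappa-\kappa\frac{\gamma_n}{\gamma_{n+1}}\Big)\longrightarrow2t\alpha(1-\kappa)>0.$$
By Lemma 4.2, $\sum(D_n^2+D_{n+1}^2)/\gamma_n<\infty$ and $\{x_n\}$ is bounded. In particular, $D_n\to0$ and $\sum|T_n|<\infty$.

Write $R_n=\operatorname{res}(x_n)$. By (4.2), both $\sum\gamma_nR_{n+1}^2$ and $\sum D_{n+1}R_{n+1}$ are finite. The first fact gives $\liminf R_n=0$. The second, together with
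$$|R_{n+1}^2-R_n^2|\le3D_{n+1}(2R_{n+1}+3D_{n+1}),$$
shows that $R_n$ converges. So $R_n\to0$, and Lemma 4.4 applies. □

### 4.2. Explicit parameter ranges

Assumptions (a)–(e) are in force in the three corollaries below.

**Corollary 4.7.** *Let $\theta\ge0$ and $\gamma,\alpha>0$ satisfy (1.6), with equality allowed. There is $\delta>0$, depending only on $(\theta,L\gamma,L\alpha)$, such that $\{x_n\}$ converges weakly to a point of $S$ whenever*
$$|\theta_n-\theta|+L|\gamma_n-\gamma|+L|\alpha_n-\alpha|\le\delta\quad\text{for all large }n.$$
*In particular, there is an absolute constant $\varepsilon_0>0$ such that the iteration*
$$x_{n+1}=P_C(x_n-2\gamma Ax_n+\gamma Ax_{n-1})$$
*converges weakly to a solution whenever $0<L\gamma\le\frac12+\varepsilon_0$.*

*Proof.* First consider the constant sequences, and put $\rho=\alpha/\gamma$ and $\kappa=\theta+\alpha$. Inequality (1.6) gives $\rho(1-\kappa)\ge\frac12$. Hence $\kappa<1$ and $1-\kappa\ge\gamma/(2\alpha)>\gamma/2$.

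With $t=1/(1-\theta)$, we have $\mu_n=t(\alpha-\gamma)<t\alpha$. If $\rho\ge1$, then $s_n=0$. If $\rho<1$, then both $\rho$ and $1-\kappa$ exceed $\frac12$, so $s_n=t(1-\rho)<t(1-\kappa)$. Thus (C1) and (C2) hold strictly for some $\eta$. In both cases, (3.3) gives
$$\Lambda_n=\frac{2t}\gamma\Big[(1-\theta)\alpha-\frac{1+\theta}2\gamma-\alpha^2-\gamma(\gamma-\alpha)_+\Big]\ge0. \tag{4.13}$$

For the perturbed sequences, $(1-\theta+\delta)^{-1}\le t_n\le(1-\theta-\delta)^{-1}$ for large $n$. So all quantities in (C1), (C2) and (3.3) are uniformly close to their constant values when $\delta$ is small, and Theorem 4.5 applies.

For the last assertion, use the triples $(0,\gamma,\gamma)$ with $0<\gamma\le\frac12$, and the neighbourhood of $(0,\frac12,\frac12)$. □

The next corollary concerns the algorithm of [14] itself. Part (ii) removes the monotonicity of the inertia, a hypothesis going back to [1], for every bound $\bar\theta<\frac14$.

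**Corollary 4.8.** *Let $\alpha_n=\gamma_{n-1}$. Then $\{x_n\}$ converges weakly to a point of $S$ in each of the following cases.*

*(i) $\theta_n\to\theta$, $L\gamma_n\ge b$ for some $b\in(0,1)$, and*
$$\limsup_{n\to\infty}L(\gamma_{n-1}+\gamma_n)\le1-3\theta+\delta(b),$$
*where $\delta(b)>0$ is a constant depending only on $b$.*

*(ii) $\gamma_n\equiv\gamma$, $\{\theta_n\}$ is an arbitrary sequence in $[0,\bar\theta]$, and $4\bar\theta+(2+\bar\theta)L\gamma\le1$.*

*Proof.* (i) Take $\eta=b/4$ and $\delta(b)=\min\{b/8,\varepsilon(\eta)/3\}$. The hypothesis forces $\theta<\frac13$ and $\limsup(\kappa_n+\gamma_n/2)\le1-3b/8$, so (C1) holds for large $n$. Since $\mu_n=(t_{n+1}-t_n)\gamma_n\to0$, so does (C2). Finally,
$$\Lambda_n=\frac{1-3\theta-\gamma_{n-1}-\gamma_n}{1-\theta}+o(1)\ge-\varepsilon(\eta)$$
for large $n$.

(ii) Here $\bar\theta<\frac14$, $\kappa_n\le\frac12$ and $1\le t_n\le\bar t:=1/(1-\bar\theta)<\frac43$. Also $r_n=(t_{n+1}-t_n)_+$ and $s_n=(t_n-t_{n+1})_+$. Hence (C1) and (C2) hold for small $\eta$. Since $t_n+r_n\le\bar t$ and $s_n+s_{n+1}\le\bar t-1$,
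$$\Lambda_n\ge1-2\bar t(\bar\theta+\gamma)-(\bar t-1)(1+\gamma)=\bar t\big[1-4\bar\theta-(2+\bar\theta)\gamma\big]\ge0.\qquad\square$$

**Corollary 4.9.** *The sequence $\{x_n\}$ converges weakly to a point of $S$ in each of the following cases.*

*(i) $\theta_n\equiv0$, and $L\gamma_n\in[\frac16,\frac14]$ and $L\alpha_n\in[\frac14,\frac25]$ are arbitrary and unrelated.*

*(ii) $\{\theta_n\}$ is an arbitrary sequence in $[0,\bar\theta]$ with $\bar\theta<1$, and*
$$\gamma_n=\frac\gamma{t_n},\qquad\alpha_n=\frac\alpha{t_n},\qquad0<L\alpha\le\frac{1-\bar\theta}2,\qquad0<\gamma\le\frac{1-\bar\theta}2\,\alpha.$$

*Proof.* In both cases (C1) holds for small $\eta$. Moreover $0\le\mu_n\le t_n\alpha_n$, so $s_n=0$ and (C2) holds. In case (i),
$$\Lambda_n=\alpha_{n+1}\Big(\frac{2-\alpha_n}{\gamma_n}-\frac{\alpha_{n+2}}{\gamma_{n+1}}\Big)-1\ge\frac14\Big(\frac{32}5-\frac{12}5\Big)-1=0.$$
In case (ii), put $\rho=\alpha/\gamma$. Then $r_n=(\rho-1)t_n$ and $c_n=\rho(t_n\theta_n+\alpha)$. By (3.2),
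$$\Lambda_n=1+t_n\big(\rho(1-\theta_n)-2\big)+\rho(1-2\alpha)\ge1.\qquad\square$$

## 5. EXAMPLES AND ILLUSTRATIONS

In this section the parameters are constant, and $H=\mathbb C\times\mathbb R$ is regarded as $\mathbb R^3$.

**Example 5.1** (Limits imposed by monotone operators)**.** Let $C=\mathbb C\times\{0\}$ and $A(\zeta,\sigma)=(a\zeta,1)$, where $\operatorname{Re}a\ge0$ and $|a|\le L$. The operator is monotone, has no zero, and satisfies (a)–(e). The sequence $x_n=(\xi^n,0)$ is a run of Algorithm 1 whenever
$$(\xi-1)(\xi-\theta)+a\big((\gamma+\alpha)\xi-\alpha\big)=0. \tag{5.1}$$

(i) Let $a=L$ and $L(\gamma+2\alpha)>2(1+\theta)$. The left side of (5.1) is negative at $\xi=-1$, so there is a root $\xi<-1$ and an unbounded run. This happens for $L=1$, $\gamma=\alpha=\frac34$ and $\theta=\frac1{25}$, which satisfy (1.5) with $\delta=\frac15$. Thus [14, Theorem 4.3] fails in its stated range.

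(ii) Let $\theta<1$ and $a=i\lambda$ with $\lambda>0$ small. The root near $1$ is
$$\xi=1-\frac{\gamma}{1-\theta}\,a+\Big(\frac{\gamma(\gamma+\alpha)}{(1-\theta)^2}-\frac{\gamma^2}{(1-\theta)^3}\Big)a^2+O(\lambda^3),$$
so that
$$|\xi|^2=1+\frac{\gamma\big[(1+\theta)\gamma-2(1-\theta)\alpha\big]}{(1-\theta)^3}\lambda^2+O(\lambda^3).$$
Hence, if $\alpha/\gamma<\frac{1+\theta}{2(1-\theta)}$, no step size guarantees convergence. If the reverse strict inequality holds, then (1.6) is satisfied by all sufficiently small steps with that ratio. This threshold for $\alpha/\gamma$ is therefore exact under (a)–(e). In particular, constant inertia above $\frac13$ requires $\alpha>\gamma$.

(iii) If $\theta=0$, $\alpha=\gamma$ and $\gamma a=-i/\sqrt3$, then $\xi=e^{i\pi/3}$ solves (5.1). This gives the known failure of the forward-reflected-backward method for $L\gamma\ge1/\sqrt3$; see [17].

**Example 5.2** (A Minty solution does not suffice outside (1.6))**.** Suppose that $\theta\in[0,1)$ and $\gamma,\alpha>0$ violate (1.6). We construct an affine $L$-Lipschitz operator without zeros, with $S_M\neq\emptyset$, for which Algorithm 1 has a nonconstant periodic run.

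Choose $\lambda\in(0,L)$ such that
$$Q:=\lambda\big[\alpha^2+\gamma(\gamma-\alpha)_+\big]-(1-\theta)\alpha+\tfrac{1+\theta}2\gamma>0.$$
Let $\chi=1$ if $\alpha<\gamma$, and $\chi=-1$ otherwise. For a large integer $N$, put $\tau=2\pi/N$, $\omega=e^{i\tau}$, $z=\bar\omega$, and
$$\beta=\gamma\lambda e^{i\chi\tau/2},\qquad a=-\frac{\beta+(1-z)(1-\theta z)}{z\big(\gamma+\alpha(1-z)\big)}.$$
Then $a\to-\lambda$ as $N\to\infty$, and
$$\beta+\gamma a=(\omega-1)G,\qquad G=\frac{\beta(\alpha z-\gamma)-\gamma(1-\theta z)}{\gamma+\alpha(1-z)}=G_0+iG_1\tau+O(\tau^2),$$
where
$$G_0=\lambda(\alpha-\gamma)-(1-\theta),\qquad G_1=\tfrac12\chi\lambda(\alpha-\gamma)-\lambda\alpha-\theta-\frac\alpha\gamma G_0.$$
Consequently,
$$\operatorname{Re}(\beta+\gamma a)=-\big(\tfrac12G_0+G_1\big)\tau^2+O(\tau^3)=\frac Q\gamma\,\tau^2+O(\tau^3).$$
Fix $N\ge3$ so large that $|a|\le L$, $m:=-\operatorname{Re}a>0$ and $\operatorname{Re}(\beta+\gamma a)\ge0$. Define
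$$x_n=(\omega^n,1),\qquad C=\operatorname{conv}\{0,x_0,\dots,x_{N-1}\},\qquad A(\zeta,\sigma)=(a\zeta,m).$$
Every $x=(\zeta,\sigma)\in C$ satisfies $|\zeta|\le\sigma\le1$. So $\langle Ax,x\rangle=m(\sigma-|\zeta|^2)\ge0$, and $0\in S_M$.

By the choice of $a$,
$$b_n:=w_n-\gamma Ax_n-\alpha(Ax_n-Ax_{n-1})-x_{n+1}=(\beta\omega^{n+1},-\gamma m).$$
At the vertices of $C$ we have
$$\langle b_n,x_{n+1+j}-x_{n+1}\rangle=\gamma\lambda\big[\cos(\tfrac{\chi\tau}2-j\tau)-\cos\tfrac\tau2\big]\le0,$$
$$\langle b_n,0-x_{n+1}\rangle=-\operatorname{Re}(\beta+\gamma a)\le0.$$
By (2.1), the periodic sequence $\{x_n\}$ is a run of Algorithm 1.

**Remark 5.3.** Suppose only that $A$ is $L$-Lipschitz and $S_M\neq\emptyset$. If (1.6) holds strictly, then Lemma 4.2, the proof of Corollary 4.7 and (4.2) show that the iterates are bounded and that their residuals are square summable. If (1.6) fails, Example 5.2 gives a cycle. Up to its boundary, (1.6) is therefore the exact stability region under the Minty condition.

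Example 5.2 satisfies (a), (b), (c) and (e). The passage beyond (1.6) in Corollary 4.7 is thus due to quasi-monotonicity. For the forward-reflected-backward method under (a)–(e), the exact threshold for $L\gamma$ lies in $(\frac12,\frac1{\sqrt3}]$. Its value is not determined here.
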